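\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\A{{\bf A}}
\def\I{{\bf I}}
\def\M{{\bf M}}
\def\Q{{\bf Q}}
\def\R{{\bf R}}
\def\S{{\bf S}}
\def\U{{\bf U}}
\def\X{{\bf X}}
\def\e{{\bf e}}
\def\g{{\bf g}}
\def\rr{{\bf r}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\0{{\bf 0}}
\def\CM{{\mathcal C}}
\def\OM{{\mathcal O}}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\bet{{\boldsymbol\beta}}
\def\lsr{\mathrm{lsr}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\mainmatter

\title{An Elementary Proof of the Sharpened Error Bound for Sampling Based $\ell_2$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof for Sampling Based $\ell_2$ Regression}
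\institute{}
\maketitle

\begin{abstract}
A least squares regression (LSR) problem with $n$ rows and $d \ll n$ columns
can be approximately solved from a random subset of its rows.
Wang (2014) showed that $\OM(d \log d + d\epsilon^{-1})$ rows,
sampled according to the leverage scores, give $1+\epsilon$ accuracy.
The difficult step is a lower bound on the smallest eigenvalue of the sampled Gram matrix $\M$,
which is normally taken from the theory of matrix concentration.

We prove the theorem from scratch, with explicit constants.
In place of matrix concentration we use a short recursion:
the expected trace of $(\I+\M)^{-k}$ drops by a constant factor each time $k$ increases by one,
for as many steps as are needed.
The recursion follows from a telescoping sum and the scalar Jensen inequality.
The same lemmas also give Wang's bound for uniform sampling.
\end{abstract}

\section{Introduction}

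Let $\X \in \RB^{n\times d}$ hold $n$ data instances as its rows, and let $\y\in\RB^n$ hold their responses.
Least squares regression (LSR) asks for
\begin{equation} \label{eq:lsr}
\bet_\lsr \;=\; \argmin_{\bet\in\RB^d} \|\y-\X\bet\|_2^2 .
\end{equation}
The cost of a direct solver is proportional to the number of rows.
For $n \gg d$ it therefore pays to select and rescale about $c \ll n$ rows by a random matrix $\S$, and to compute
\begin{equation} \label{eq:sampled}
\tilde\bet_\S \;=\; \argmin_{\bet\in\RB^d} \|\S\y-\S\X\bet\|_2^2 .
\end{equation}
The question is how large $c$ must be for
\begin{equation} \label{eq:residual}
\|\y-\X\tilde\bet_\S\|_2^2 \;\le\; (1+\epsilon)\,\|\y-\X\bet_\lsr\|_2^2
\end{equation}
to hold with good probability.
For leverage score sampling, Drineas, Mahoney, and Muthukrishnan obtained
$c=\OM(d^2\epsilon^{-2})$ \cite{dmm06} and then $c=\OM(d\epsilon^{-2}\log d)$ \cite{dmm08}.
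The main theorem of Wang \cite[Theorem~1]{wang14} lowers this to
\[
c \;=\; \OM\big(d\log d + d\epsilon^{-1}\big).
\]

\subsection{Contributions}

We give a simpler proof of that theorem, stated below as Theorem~\ref{thm:leverage}.
The usual argument has three steps: the normal equations, a variance computation,
and a lower bound on the smallest eigenvalue of the sampled Gram matrix $\M$.
The first two take a few lines each, and we keep them.
The difficulty is in the third.
Both \cite{wang14} and the simplest later proof we know,
presented in full by Larsen and Kolda \cite{lk22},
settle it by quoting a matrix concentration theorem.

Our contribution is a direct proof of the third step.
For the numbers $T_k=\EB\tr(\I+\M)^{-k}$, which start at $T_0=d$, we show that
\[
T_{k-1} \;\ge\; (2-kd/c)\,T_k .
\]
After $\OM(\log d)$ steps, Markov's inequality gives the eigenvalue bound.
To get the recursion we add one row to the sample and measure the effect
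\emph{only in the direction of that row}.
In that direction, the noncommuting matrix products factor into nonnegative scalars.
Thus no matrix exponential, trace inequality, operator convexity, or symmetrization is needed.
The tools are the spectral theorem and the scalar inequalities of Jensen and Markov.

For completeness, Theorem~\ref{thm:uniform} derives from the same lemmas
the second result of \cite{wang14}, on uniform sampling.

\begin{algorithm}[tb]
\caption{Leverage Score Sampling without Replacement.}
\label{alg:leverage}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\X\in\RB^{n\times d}$, with leverage scores $l_1,\dots,l_n$, and a real number $c>0$.
\STATE Fix $p_1,\dots,p_n\in[0,1]$ with $p_i\ge\min\{1,\,c\,l_i/d\}$;
\STATE Form $\CM\subseteq\{1,\dots,n\}$ by keeping each $i$ independently with probability $p_i$;
\RETURN the matrix $\S$ with rows $p_i^{-1/2}\,\e_i^T$, $i\in\CM$.
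\end{algorithmic}
\end{small}
\end{algorithm}

\section{Preliminaries and Previous Work}

We write $\I$ for the identity matrix, $\e_i$ for the $i$-th standard basis vector,
and $\lambda_{\min}$ for the smallest eigenvalue.
The extreme singular values of $\X$ are $\sigma_{\max}(\X)$ and $\sigma_{\min}(\X)$,
and $\kappa(\X)$ is their ratio.
We take $\X$ to have full column rank, as any bound that divides by $\sigma_{\min}(\X)$
presupposes.\footnote{The residual bound \eqref{eq:residual} in Theorem~\ref{thm:leverage} does not need this.
For smaller rank, $\U$ has fewer than $d$ columns, and the same proof applies to every minimizer of \eqref{eq:sampled}.}

Let the columns of $\U$ be an orthonormal basis of the column space of $\X$,
and let $\uu_i^T$ be the $i$-th row of $\U$.
The \emph{leverage scores} are $l_i=\|\uu_i\|_2^2$, and they sum to $d$.
The \emph{coherence} is $\mu=\frac nd\max_i l_i\ge1$.
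With $\rr=\y-\X\bet_\lsr$ denoting the optimal residual, we have
\begin{equation} \label{eq:basic}
\sum_i \uu_i\uu_i^T=\U^T\U=\I,
\qquad
\sum_i r_i\uu_i=\U^T\rr=\0 .
\end{equation}

With equality in line 2, Algorithm~\ref{alg:leverage} is the method of \cite{dmm08,wang14},
and it keeps at most $c$ rows in
expectation.\footnote{The listing in \cite{wang14} prints the scaling $p_i^{-1}$.
This is a misprint for $p_i^{-1/2}$, the unbiased scaling, to which the lemma quoted there from \cite{dmm08} refers.}
Allowing inequality covers leverage scores known only up to a constant factor,
at the price of a constant factor in the sample size.
We use line 2 only in the form
\begin{equation} \label{eq:p}
l_i \;\le\; (d/c)\,p_i \qquad\text{whenever } p_i<1 .
\end{equation}
An index with $p_i=0$ has $\uu_i=\0$, and we leave it out of all sums.

For a row sampling matrix, $\S^T\S=\diag(w_1,\dots,w_n)$.
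In Algorithm~\ref{alg:leverage} the weights are independent,
with $w_i=1/p_i$ for $i\in\CM$ and $w_i=0$ otherwise.
We define
\[
\M=\U^T\S^T\S\U=\sum_i w_i\uu_i\uu_i^T,
\qquad
\g=\U^T\S^T\S\rr=\sum_i w_i r_i\uu_i .
\]
The reduction of \eqref{eq:residual} to bounds on $\M$ and $\g$ is due to \cite{dmm06,sarlos06,dmms11},
and the variance bound for $\g$ is a case of approximate matrix multiplication \cite{dkm06,dmm08}.
The established routes to a bound on $\lambda_{\min}(\M)$ include the following.
\begin{itemize}
\item {\bf Rudelson's Inequality.}
    The proof in \cite{wang14} rests, through \cite{dmm08}, on the method of \cite{rudelson99}:
    symmetrization followed by the noncommutative Khintchine inequality.
    Tropp \cite{tropp16} gives an elementary version of this route,
    in which the Khintchine inequality is derived from a trace inequality.
\item {\bf Matrix Chernoff Bounds.}
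    This is the route of \cite{lk22}, where rows are drawn with replacement;
    it applies equally to Algorithm~\ref{alg:leverage}.
    These bounds control the trace of a matrix exponential by the Golden--Thompson inequality
    \cite{aw02,oliveira10} or by Lieb's concavity theorem \cite{tropp12}.
\item {\bf Stein's Method.}
    Mackey et al.\ \cite{mackey14} use exchangeable pairs and a mean value trace inequality.
    Tropp \cite{tropp25} compares the smallest eigenvalue with that of a Gaussian matrix, using Stahl's theorem.
\end{itemize}
These results are more general than ours: they allow summands of any rank,
and most of them also control the largest eigenvalue.
LSR needs neither feature.

Several ideas in our proof come from earlier work.
The closest in method is the analysis of ridge regression by Mourtada and Rosasco \cite{mr22},
who avoid matrix concentration by adding one sample point and making a rank-one update of a regularized inverse.
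A similar one-row exchange appears in \cite{cohen15}.
Forcing one summand into a random sum is the size-bias coupling,
used for scalar tail bounds in \cite{gg11,ab15}.
Traces of resolvents control extreme eigenvalues in \cite{bss12,sv13},
and traces of their high powers do so in \cite{bvh24}.
We have not seen the recursion for $T_k$, or its derivation from Lemma~\ref{lem:update}, in the literature.

\section{Main Results}

Our first statement is \cite[Theorem~1]{wang14}, with explicit constants and an adjustable failure probability.

\begin{theorem}[Leverage Score Sampling] \label{thm:leverage}
Let $\epsilon>0$ and $0<\delta\le1/2$, and let $\S$ be produced by Algorithm~\ref{alg:leverage} with
\[
c\;\ge\;\max\Big\{32\,d\ln\frac{2d}{\delta},\;\frac{8d}{\delta\epsilon}\Big\}.
\]
With probability at least $1-\delta$, the solution $\tilde\bet_\S$ of \eqref{eq:sampled} is unique
and satisfies both \eqref{eq:residual} and
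\begin{equation} \label{eq:solution}
\|\bet_\lsr-\tilde\bet_\S\|_2^2
\;\le\;\frac{\epsilon}{\sigma_{\min}^2(\X)}\,\|\y-\X\bet_\lsr\|_2^2
\;\le\;\epsilon\,\kappa^2(\X)\,(\gamma^{-2}-1)\,\|\bet_\lsr\|_2^2 .
\end{equation}
Here $\gamma\in(0,1]$ is any number with $\|\U\U^T\y\|_2\ge\gamma\|\y\|_2$.
\end{theorem}

The choice $\delta=0.2$ gives Wang's statement: the success probability is at least $0.8$
once $c\ge\max\{32d\ln(10d),\,40d/\epsilon\}$.

The next statement contains \cite[Theorem~2]{wang14},
which is the case $\epsilon=1.2$ with success probability $0.05$.

\begin{theorem}[Uniform Sampling] \label{thm:uniform}
Let $\epsilon>0$, and let $\S$ select a uniformly random set of $c$ distinct rows.
The probability that \eqref{eq:residual} or \eqref{eq:solution} fails is at most
\begin{equation} \label{eq:uniform}
d\,(6/7)^{\lfloor c/(8\mu d)\rfloor}+\frac2c+\frac{16\mu d}{c\,\epsilon}.
\end{equation}
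For $\epsilon=1.2$ and $c\ge1000\mu d(\ln d+7)$, this is less than $0.01$.
\end{theorem}

\section{Proof}

Section~\ref{sec:lemmas} establishes three lemmas,
and Sections~\ref{sec:leverage} and~\ref{sec:uniform} deduce the two theorems.
None of the cited results is assumed.

\subsection{Key Lemmas} \label{sec:lemmas}

Lemma~\ref{lem:deterministic} is the standard reduction \cite{dmms11}.
Lemmas~\ref{lem:update} and~\ref{lem:eigenvalue} take the place of matrix concentration.

\begin{lemma}[Deterministic Reduction] \label{lem:deterministic}
If $\lambda_{\min}(\M)\ge\lambda>0$ and $\|\g\|_2^2\le\epsilon\lambda^2\|\rr\|_2^2$,
then $\tilde\bet_\S$ is unique and satisfies \eqref{eq:residual} and \eqref{eq:solution}.
\end{lemma}

\begin{proof}
Write $\X(\tilde\bet_\S-\bet_\lsr)=\U\z$, so that $\y-\X\tilde\bet_\S=\rr-\U\z$.
The vector $\z$ minimizes $\|\S(\rr-\U\z)\|_2^2$, and the normal equations read $\M\z=\g$.
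Hence $\z$ is unique and $\|\z\|_2^2\le\epsilon\|\rr\|_2^2$.
Since $\U^T\rr=\0$,
\[
\|\y-\X\tilde\bet_\S\|_2^2=\|\rr\|_2^2+\|\z\|_2^2\le(1+\epsilon)\|\rr\|_2^2 .
\]
The first inequality of \eqref{eq:solution} follows from
$\sigma_{\min}(\X)\|\tilde\bet_\S-\bet_\lsr\|_2\le\|\U\z\|_2=\|\z\|_2$.
For the second, $\X\bet_\lsr=\U\U^T\y$ gives
\[
\|\rr\|_2^2=\|\y\|_2^2-\|\X\bet_\lsr\|_2^2
\le(\gamma^{-2}-1)\|\X\bet_\lsr\|_2^2 ,
\]
and $\|\X\bet_\lsr\|_2\le\sigma_{\max}(\X)\|\bet_\lsr\|_2$.
\qed
\end{proof}

The next lemma extends Bernoulli's inequality $(1+s)^{-k}\ge1-ks$.

\begin{lemma}[Rank-One Update] \label{lem:update}
Let $\A$ be symmetric positive semidefinite, let $\vv$ be a vector, and put
$\R=(\I+\A)^{-1}$ and $\Q=(\I+\A+\vv\vv^T)^{-1}$.
For every integer $k\ge1$,
\[
\vv^T\Q^k\vv\;\ge\;\big(1-k\|\vv\|_2^2\big)\,\vv^T\R^k\vv .
\]
\end{lemma}

\begin{proof}
Assume $\vv\ne\0$, and consider the positive numbers $a_j=\vv^T\R^j\vv$ and $b_j=\vv^T\Q^j\vv$.
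Since $\R-\Q=\R(\Q^{-1}-\R^{-1})\Q=\R\vv\vv^T\Q$, telescoping gives
\begin{equation} \label{eq:telescope}
a_k-b_k
\;=\;\sum_{j=1}^k\vv^T\R^{j-1}(\R-\Q)\Q^{k-j}\vv
\;=\;\sum_{j=1}^k a_j\,b_{k+1-j}.
\end{equation}
The right side is positive and $k$ is arbitrary, so $b_j\le a_j$ for all $j\ge1$.

By the spectral theorem, $a_j/a_0$ is the $j$-th moment of a probability distribution
on the eigenvalues of $\R$, which lie in $(0,1]$.
So $a_k/a_0\le1$, and Jensen's inequality gives $a_j/a_0\le(a_k/a_0)^{j/k}$ for $1\le j\le k$.
Each term of \eqref{eq:telescope} therefore satisfies
\[
a_j\,b_{k+1-j}\;\le\;a_j\,a_{k+1-j}\;\le\;a_0^2\,(a_k/a_0)^{(k+1)/k}\;\le\;a_0\,a_k .
\]
Thus $a_k-b_k\le k\,a_0\,a_k$, and $a_0=\|\vv\|_2^2$.
\qed
\end{proof}

\begin{lemma}[Smallest Eigenvalue] \label{lem:eigenvalue}
For Algorithm~\ref{alg:leverage} with any $c>0$, and $q=\lfloor c/(4d)\rfloor$,
\[
\PB\big\{\lambda_{\min}(\M)\le1/2\big\}\;\le\;d\,(6/7)^{q}.
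\]
\end{lemma}

\begin{proof}
Put $\R=(\I+\M)^{-1}$ and $T_k=\EB\tr\R^k$.
Let $\R_i$ be the matrix $\R$ computed from the sample $\CM\cup\{i\}$ instead of $\CM$.
For $k\ge1$ we have
\begin{equation} \label{eq:onerow}
\EB\big[w_i\,\uu_i^T\R^k\uu_i\big]
\;=\;\EB\big[\uu_i^T\R_i^k\uu_i\big]
\;\ge\;(1-kd/c)\;\EB\big[\uu_i^T\R^k\uu_i\big].
\end{equation}
The equality holds because $w_i\R^k=w_i\R_i^k$, the matrix $\R_i$ is independent of $w_i$, and $\EB w_i=1$.
The inequality holds for each possible sample.
If $i\in\CM$, then $\R_i=\R$.
If $i\notin\CM$, then $p_i<1$, and we apply Lemma~\ref{lem:update} with $\A=\M$ and $\vv=\uu_i/\sqrt{p_i}$,
for which $\|\vv\|_2^2\le d/c$ by \eqref{eq:p}.

Summing \eqref{eq:onerow} over $i$ and using \eqref{eq:basic}, we get $\EB\tr(\M\R^k)\ge(1-kd/c)\,T_k$.
Since $\R^{k-1}=\R^k+\M\R^k$, this says that
\[
T_{k-1}\;\ge\;(2-kd/c)\,T_k .
\]
For $k\le q$ the factor is at least $7/4$, so $T_q\le d\,(4/7)^q$.
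If $\lambda_{\min}(\M)\le1/2$, then $\tr\R^q\ge(2/3)^q$.
By Markov's inequality, this has probability at most $(3/2)^q\,T_q\le d\,(6/7)^q$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:leverage}} \label{sec:leverage}

\begin{proof}
Let $L=\ln(2d/\delta)\ge1$.
Then $\lfloor c/(4d)\rfloor\ge8L-1\ge7L$.
Since $6/7\le e^{-1/7}$, Lemma~\ref{lem:eigenvalue} shows that $\lambda_{\min}(\M)>1/2$,
except with probability at most $de^{-L}=\delta/2$.

By \eqref{eq:basic}, $\g=\sum_i(w_i-1)\,r_i\uu_i$.
The variables $w_i-1$ are independent, with mean zero and variance $(1-p_i)/p_i$.
Hence, by \eqref{eq:p},
\[
\EB\|\g\|_2^2\;=\;\sum_i\frac{1-p_i}{p_i}\,l_i\,r_i^2\;\le\;\frac dc\,\|\rr\|_2^2 .
\]
By Markov's inequality, $\|\g\|_2^2\le\epsilon\|\rr\|_2^2/4$,
except with probability at most $4d/(c\epsilon)\le\delta/2$.
(If $\rr=\0$, then $\g=\0$ always.)
Outside the two exceptional events, Lemma~\ref{lem:deterministic} applies with $\lambda=1/2$.
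\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}} \label{sec:uniform}

\begin{proof}
Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$,
and let the sample $\CM$ consist of the indices of the $c$ smallest values.
Scaling $\S$ does not change $\tilde\bet_\S$, so we take $w_i=n/c$ for $i\in\CM$ and $w_i=0$ otherwise.

Since $l_i\le\mu d/n$, the set $\CM'=\{i: t_i\le c/(2n)\}$ is a sample from Algorithm~\ref{alg:leverage}
with $p_i=c/(2n)$ and with $c/(2\mu)$ in place of $c$.
Let $\M'=\frac{2n}{c}\sum_{i\in\CM'}\uu_i\uu_i^T$ be its Gram matrix.
The size of $\CM'$ has mean $c/2$ and variance at most $c/2$,
so $\PB\{|\CM'|>c\}\le2/c$ by Chebyshev's inequality.
When $|\CM'|\le c$, we have $\CM'\subseteq\CM$, and so $\lambda_{\min}(\M)\ge\lambda_{\min}(\M')/2$.
By Lemma~\ref{lem:eigenvalue}, the first two terms of \eqref{eq:uniform}
therefore bound $\PB\{\lambda_{\min}(\M)\le1/4\}$.

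Next, $\EB w_i^2=n/c$, and $\EB[w_iw_j]$ has the same value $\rho\ge0$ for all $i\ne j$.
By \eqref{eq:basic},
\[
\EB\|\g\|_2^2
\;=\;\Big(\frac nc-\rho\Big)\sum_i l_i\,r_i^2+\rho\,\Big\|\sum_i r_i\uu_i\Big\|_2^2
\;\le\;\frac{\mu d}{c}\,\|\rr\|_2^2 .
\]
So the last term of \eqref{eq:uniform} bounds $\PB\{\|\g\|_2^2>\epsilon\|\rr\|_2^2/16\}$.
Lemma~\ref{lem:deterministic} with $\lambda=1/4$ gives the first claim.
For $\epsilon=1.2$ and $c\ge1000\mu d(\ln d+7)$, the three terms of \eqref{eq:uniform}
are at most $e^{-7}$, $2/7000$, and $16/8400$, whose sum is below $0.01$.
\qed
\end{proof}

\end{document}
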